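# Sharp Limits on Node-Level Sensitivity in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that hubs dominate the dynamic response of a network up to a critical frequency. We determine how far this holds for undirected, nonnegatively weighted networks of identical linear agents under a common excitation. In every stable irregular network, weighted degree and response amplitude are positively correlated. This holds at all frequencies for first-order agents, and up to the lowest undamped resonance for oscillators. In that range we find the least possible correlation within a factor of six, and at each higher frequency it is −1. With fixed, sufficiently light damping, the correlation can change sign arbitrarily many times. Finally, we fix the spectral radius and a bound on the weighted degrees. Whenever this bound times the gain of an agent exceeds one, the largest possible response among $N$ nodes has order exactly $N^\alpha$, with an explicit exponent $\alpha$.

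## 1. Introduction

Which agents of a networked system respond most strongly when all of them are excited in the same way? The answer decides where a disturbance is felt and where it should be monitored. Angulo, Lippner, Liu and Barabási [1] posed the question in terms of the *node-level sensitivity*. In their simulations of first-order agents, the response grows with the degree. For oscillators it does so only up to a critical frequency, near the natural frequency, after which peripheral nodes take over. Their evidence comes from small graphs, random graphs and a power grid, so it leaves open which of these observations hold in general.

The closest rigorous results concern the static response, which is Katz centrality. A positive correlation with degree is a generalized friendship paradox [2, 3]. Higham proved it for eigenvector centrality and for Katz centrality with small parameter [4], and Hazra and Verbitskiy proved a neighbor-averaged version for all admissible parameters [5]. The static response is positive, so its covariance with degree is a spectral average, whose sign follows from Jensen's inequality. At nonzero frequency the agents have different phases, and this reduction fails. Frequency-dependent response patterns have been studied for forcing at individual nodes [6–8], but we know of no bound relating amplitude to degree in all networks.

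Here we prove such bounds and construct networks that match them. We first show that hubs dominate, in the sense of correlation, up to the lowest undamped resonance, and that no larger range is valid for all networks. We then show that a network can have arbitrarily many critical frequencies. Last, we find the exact worst-case growth of a single node's response with the size of a network of bounded weighted degree.

## 2. Model

A *network* is a symmetric $N\times N$ matrix $A=(a_{ij})$ with nonnegative entries and zero diagonal. As in the simulations of [1], the coupling is measured relative to the largest eigenvalue. We therefore normalize
$$\lambda_1(A)=1,$$
so that the spectrum lies in $[-1,1]$. An *unweighted graph* means the adjacency matrix of a simple graph, normalized in this way. The (weighted) degrees are $d=A\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. The network is *irregular* if its degrees are not all equal.

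Each agent is described by a linear operator $g$. Under the common excitation $e^{\imath\omega t}$, the complex amplitudes of the agents are
$$x=(z-A)^{-1}\mathbf 1,\qquad z=g(\imath\omega). \tag{1}$$
This is the node-level sensitivity of [1]. Setting the natural frequency to one, the two kinds of agent considered there have
$$z=\frac{1+\imath\omega}{k}\quad\text{(first order)},\qquad z=\frac{1-\omega^2+2\imath\zeta\omega}{k}\quad\text{(oscillator)}. \tag{2}$$
We assume damping $\zeta>0$ and gain $0<k<1$. The system is then stable, and $z\notin[-1,1]$ at every frequency. The lowest undamped resonance of the oscillator network is $\sqrt{1-k}$.

For an irregular network, let $\operatorname{Corr}_A(z)$ be the Pearson correlation of $d_i$ and $|x_i|$ over the nodes. We set it to zero if the amplitudes are all equal. Hubs *dominate* when this correlation is positive, and a *critical frequency* is one at which it changes sign.

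## 3. Results

All proofs are given in the Supplementary information (SI).

### 3.1. Hub dominance

The strongest statement valid for all architectures is described by
$$R(z)=\inf_A\ \operatorname{Corr}_A(z),$$
where the infimum runs over irregular networks of all sizes.

**Theorem 1.** *Let $z\notin[-1,1]$.*

*(a) If $\operatorname{Re}z\ge1$, then $\operatorname{Corr}_A(z)>0$ for every irregular network, and*
$$\tfrac13\sqrt{\beta}\ \le\ R(z)\ \le\ 2\sqrt{\beta},\qquad \beta=|z-1|\,\min\Big\{\operatorname{Re}\frac1{z-1},\ \operatorname{Re}\frac1{z+1}\Big\}.$$
*The upper bound holds even if the infimum is restricted to connected unweighted graphs.*

*(b) If $\operatorname{Re}z<1$, then $\operatorname{Corr}_A(z)=-1$ for some connected unweighted graph.*

Stable first-order agents have $\operatorname{Re}z=1/k>1$. Hubs therefore dominate at all frequencies in every irregular network, and the worst-case correlation has order exactly $\omega^{-1/2}$ as $\omega\to\infty$. The bound does not depend on the size of the network or on its degree distribution. In the graphs of part (b) there are only two degrees, and every hub responds less than every other node.

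### 3.2. Critical frequencies

**Theorem 2.** *Consider oscillators with $\zeta>0$ and $0<k<1$.*

*(a) In every irregular network with degrees at most $\Delta$, the correlation is positive for $0\le\omega\le\sqrt{1-k}$ and negative for $\omega\ge\sqrt{1+k+k\Delta/2}$.*

*(b) Suppose that $2\zeta<k$. For every $n$ and every neighborhood of $\omega=1$, there is a connected unweighted graph whose correlation changes sign at least $n$ times in that neighborhood.*

Thus a critical frequency always exists. The lower bound $\sqrt{1-k}$ cannot be raised, by Theorem 1(b). The coefficient of $\Delta$ in the upper bound is also optimal. In a star with central degree $\Delta$, the center and a leaf respond in the ratio $(z+\Delta):(z+1/\Delta)$, so they exchange roles at $\omega^2=1+k(\Delta+1/\Delta)/2$.

Part (b) shows that the single transition seen in [1] is not a general law. The agents are held fixed while $n$ grows, and the parameters used in [1], $\zeta=0.01$ with $k=0.45$ or $0.9$, satisfy the hypothesis.

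### 3.3. The most sensitive node

A correlation says little about individual nodes. The spectral theorem gives $\max_i|x_i|=O(\sqrt N)$. If the degrees are at most $\Delta$ and $|z|>\Delta$, the Neumann series gives $\max_i|x_i|\le1/(|z|-\Delta)$. The next theorem gives the exact order when $|z|<\Delta$.

**Theorem 3.** *Fix $\Delta>1$ and $z\notin[-1,1]$ with $|z|<\Delta$. Let*
$$\alpha=\frac{1-\theta}2,\qquad \theta=\min_{0<a\le1}\ \frac{\operatorname{arccosh}\dfrac{|z-a|+|z+a|}{2a}}{\operatorname{arccosh}(\Delta/a)}. \tag{3}$$
*Then $0<\alpha<1/2$, and there is a constant $C=C(z,\Delta)$ with the following properties.*

*(a) Every network with degrees at most $\Delta$ satisfies*
$$\#\{i:|x_i|\ge\tau\}\le CN\tau^{-1/\alpha}\quad\text{for all }\tau>0,\qquad\text{and}\qquad \max_i|x_i|\le CN^\alpha .$$

*(b) For every large $N$, some weighted network with degrees at most $\Delta$ has a node with $d_i<1$ and $|x_i|\ge N^\alpha/C$.*

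A network of bounded degree can therefore focus a uniform excitation on a few weakly connected nodes. For example, $\zeta=0.01$, $k=0.45$, $\Delta=2$ and $\omega=1$ give $\alpha>0.48$. Focusing is also possible for first-order agents at low frequency when $k\Delta>1$, even though hubs then dominate on average.

The proof of (a) builds on the numerical-range method for symmetric contractions on $L^p$ [9, 10]. The ellipses implicit in (3) are familiar as the $\ell^p$ spectra of regular trees [11]. What we add is the joint use of the spectral radius and the degree bound, an estimate at the critical exponent with no logarithmic loss, and matching finite networks.

## 4. Outlook and concluding remarks

For undirected networks with nonnegative weights, hub dominance is guaranteed exactly on the half-plane $\operatorname{Re}z\ge1$. Outside it, the sign of the correlation can be reversed, and with light damping it can alternate without limit.

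Our examples are designed networks, and we make no claim that they are typical. In particular, the correlation between the sign changes of Theorem 2(b) may be small. The exact value of $R(z)$ within the factor of six remains open. So does the analogue of Theorem 3 for unweighted graphs with a fixed bound on the number of neighbors.

## Supplementary information

### S1. Lower bound in Theorem 1, and Theorem 2(a)

The argument separates amplitude from phase, as in Kato's inequality, and uses a variant of the classical Picone identity.

Write $z=c+\imath\eta$. By conjugation we may assume $\eta\ge0$. Let $m$ be the mean degree, so that $0<m<1$ for an irregular network. Put
$$\delta=d-m\mathbf 1,\qquad y=(z-m)x,\qquad y_i=r_ie^{\imath\phi_i},\qquad h=y-\mathbf 1,\qquad q=r-\mathbf 1 .$$
Equation (1) becomes
$$(z-A)h=\delta. \tag{4}$$
The correlation has the sign of $\Gamma=\sum_i\delta_iq_i$. Centering $q$ can only reduce its norm, so if $\Gamma>0$ then
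$$\operatorname{Corr}_A(z)\ge\frac{\Gamma}{\|\delta\|\,\|q\|}. \tag{5}$$
Let $H(f)=\langle f,(c-A)f\rangle$. Pairing (4) with $h$ gives
$$H(h)=\sum_i\delta_i\operatorname{Re}h_i. \tag{6}$$

**Step 1: an identity for the covariance.** Assume $c\ge1$, so that $H(f)\ge(c-1)\|f\|^2\ge0$. Add an auxiliary node $0$ with $a_{0i}=c-m>0$ and $y_0=1$. In Steps 1–3, sums over pairs or neighbors include this node. For any $f$ with $f_0=0$,
$$K(f):=\sum_{i<j}a_{ij}|f_i-f_j|^2=H(f)+\sum_i\delta_i|f_i|^2. \tag{7}$$
Write $w_{ij}=a_{ij}r_ir_j$ and $\phi_{ij}=\phi_i-\phi_j$, and define
$$\Theta=K(h)-K(q)=2\sum_{i<j}w_{ij}(1-\cos\phi_{ij})\ \ge0 .$$
We have $2q_i=2\operatorname{Re}h_i+|h_i|^2-q_i^2$. Hence (6) and (7) give
$$2\Gamma=H(h)+H(q)+\Theta. \tag{8}$$

**Step 2: the variance of the degrees.** Let $\chi(\lambda)=\operatorname{Re}\frac1{z-\lambda}$. On $[-1,1]$ this function is nonnegative and has its minimum at an endpoint. By (4) and (6),
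$$2\Gamma\ge H(h)=\langle\delta,\chi(A)\delta\rangle\ge\frac{\beta}{|z-1|}\,\|\delta\|^2. \tag{9}$$
Moreover $H(h)>0$. Otherwise $A\delta=\delta$, since $\chi>0$ on $[-1,1)$. This would give $\|\delta\|^2=\langle\delta,A\mathbf 1\rangle=\langle\delta,\mathbf 1\rangle=0$, contrary to irregularity. Thus $\Gamma>0$.

**Step 3: the variance of the amplitudes.** We claim that
$$|z-1|\,\|q\|^2\le\sqrt{17}\,\Gamma. \tag{10}$$
Since $|q_i|\le|h_i|$, identity (8) gives $(c-1)\|q\|^2\le\Gamma$. It remains to prove $\eta\|q\|^2\le4\Gamma$. Split $q=q^+-q^-$ into its positive and negative parts. As $A$ is nonnegative, $H(q^+)+H(q^-)\le H(q)$.

The imaginary part of (4) reads $(c-A)\operatorname{Im}h=-\eta\operatorname{Re}h$. Also $-\operatorname{Re}h_i\ge q_i^-$ on the support of $q^-$. Therefore
$$\eta\|q^-\|^2\le\langle q^-,(c-A)\operatorname{Im}h\rangle\le\tfrac12H(q^-)+\tfrac12H(h). \tag{11}$$

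For the positive part, rewrite (4) as $\imath\eta h_i+\sum_ja_{ij}(y_i-y_j)=\delta_iy_i$ for $i\ge1$, and multiply by $\bar y_i$. The imaginary and real parts are
$$\eta(r_i^2-\operatorname{Re}y_i)=-\sum_jw_{ij}\sin\phi_{ij}, \tag{12}$$
$$\delta_ir_i^2=-\eta\operatorname{Im}y_i+\sum_j\big(a_{ij}r_i^2-w_{ij}\cos\phi_{ij}\big). \tag{13}$$
Let $Q_i=1-1/r_i$ if $r_i>1$, and $Q_i=0$ otherwise, so that $q_i^+=r_iQ_i$. Put
$$T=\eta\|q^+\|^2,\qquad D=\sum_{i<j}w_{ij}(Q_i-Q_j)^2 .$$
Multiply (12) by $Q_i$ and sum over $i$. Using $Q_i(r_i^2-\operatorname{Re}y_i)\ge(q_i^+)^2$ and $\sin^2\phi\le2(1-\cos\phi)$, we obtain
$$T\le\sum_{i<j}w_{ij}|\sin\phi_{ij}|\,|Q_i-Q_j|\le\tfrac12(\Theta+D). \tag{14}$$
Next multiply (13) by $Q_i^2$, sum, and subtract the result from $K(q^+)$. By (7),
$$H(q^+)=D+\eta\sum_iQ_i^2\operatorname{Im}y_i-\sum_{i<j}w_{ij}(1-\cos\phi_{ij})(Q_i^2+Q_j^2).$$
Here $Q_i^2|\operatorname{Im}y_i|\le(q_i^+)^2$ and $0\le Q_i\le1$, so $D\le H(q^+)+T+\Theta$. Substituting in (14) gives $T\le2\Theta+H(q^+)$. Together with (11) and (8), this yields
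$$\eta\|q\|^2\le2\Theta+H(q)+\tfrac12H(h)\le4\Gamma,$$
which proves (10).

Combining (5), (9) and (10), we conclude that
$$\operatorname{Corr}_A(z)^2\ge\frac{\beta}{2\sqrt{17}}\ge\frac\beta9. \qquad\blacksquare$$

**Proof of Theorem 2(a).** The range $\omega\le\sqrt{1-k}$ is exactly $c\ge1$, which was treated above. The upper range is $c\le-1-\Delta/2$. For any $c$ we have $|h_i|^2=q_i^2+2(r_i-\operatorname{Re}y_i)$, and so $0\le r_i-\operatorname{Re}y_i\le|h_i|^2/2$. By (6),
$$\Gamma=H(h)+\sum_i\delta_i(r_i-\operatorname{Re}y_i)\le\Big(c+1+\frac{\Delta-m}2\Big)\|h\|^2 .$$
In the upper range this is negative, because $m>0$ and $h\ne0$. ∎

### S2. Examples for Theorem 1

We attach small structures to a large regular network. A *module* consists of:

- masses $\pi_1,\dots,\pi_n>0$;
- a nonnegative $n\times n$ matrix $B$ of spectral radius at most one, with $\pi_iB_{ij}=\pi_jB_{ji}$;
- a vector $\gamma\ge0$ of attachment strengths.

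For a module and $z\notin[-1,1]$, define
$$\delta=B\mathbf 1+\gamma-\mathbf 1,\qquad y=\mathbf 1+(z-B)^{-1}\delta,\qquad q_i=|y_i|-1,\qquad \Phi=\sum_i\pi_i\delta_iq_i .$$
We may rescale the masses and take disjoint unions. Positive linear combinations of the functions $\Phi$ therefore arise from modules as well.

**Lemma.** *Fix a module and finitely many points $z\notin[-1,1]$ at which $\Phi\ne0$. There are connected unweighted graphs whose correlations at these points are arbitrarily close to*
$$\frac{\Phi}{\big(\sum_i\pi_i\delta_i^2\big)^{1/2}\big(\sum_i\pi_iq_i^2\big)^{1/2}}. \tag{15}$$
*Their nodes fall into $n+1$ classes, on each of which degree and response are constant.*

*Proof.* Add a class $0$ and use the masses $P=(1,\varepsilon\pi_1,\dots,\varepsilon\pi_n)$. Extend $B$ to a matrix $M$ by setting $M_{00}=1$, $M_{i0}=\gamma_i$ and $M_{0i}=\varepsilon\pi_i\gamma_i$. Then $P_iM_{ij}=P_jM_{ji}$. As $\varepsilon\to0$, the matrix $M$ tends to a block triangular matrix of spectral radius one.

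Divide $M$ by its spectral radius. The degrees $M\mathbf 1$ then tend to $(1,\mathbf 1+\delta)$, and the responses $(z-M)^{-1}\mathbf 1$ tend to $(1,y)/(z-1)$. The covariance of two vectors $u,v$ with respect to $P$ is proportional to
$$\sum_{i<j}P_iP_j(u_i-u_j)(v_i-v_j).$$
Only the pairs containing $0$ contribute at order $\varepsilon$. Hence the correlation tends to (15).

It remains to realize $(M,P)$ approximately, for fixed $\varepsilon$. Perturb it so that all entries are positive rationals, keeping $P_iM_{ij}$ symmetric. Choose $L$ so that the entries of $LM$ are even integers. Take large classes with sizes proportional to $P$. Put an $LM_{ii}$-regular graph on class $i$, and join classes $i$ and $j$ by a biregular graph with degrees $LM_{ij}$ and $LM_{ji}$.

Any connected component meets all classes, and counting edges shows that it meets them in the proportions $P$. Its adjacency matrix acts as $LM$ on vectors that are constant on classes. By the Perron–Frobenius theorem, the two matrices have the same spectral radius. The claim follows by continuity. ∎

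We use two kinds of module.

*Weak modules $W_\lambda$, for $-1<\lambda<1$.* Let $\sigma>0$ be small. If $\lambda\ge0$, take one class with $B=\lambda$ and $\delta=\sigma$. If $\lambda<0$, take two classes of equal mass with $B_{12}=B_{21}=|\lambda|$, zero diagonal, and $\delta=(\sigma,-\sigma)$. In both cases $\gamma\ge0$ and $y_i=1+\delta_i/(z-\lambda)$. Thus $q_i/\delta_i\to\chi(\lambda)$ as $\sigma\to0$.

*The hub module.* Take one class with $B=1$ and $\gamma=\delta\to\infty$. Then $y=1+\delta/(z-1)$, and $q/\delta\to1/|z-1|$.

**Upper bound in Theorem 1(a).** We mix the two slopes as in the extremal case of Kantorovich's inequality. Put $\beta_\lambda=|z-1|\chi(\lambda)>0$. Combine $W_\lambda$, scaled so that $\sum_i\pi_i\delta_i^2=1$, with the hub module, scaled so that $\pi\delta^2=\beta_\lambda$. In the above limits, (15) tends to
$$\frac{2\beta_\lambda}{\sqrt{(1+\beta_\lambda)(\beta_\lambda^2+\beta_\lambda)}}=\frac{2\sqrt{\beta_\lambda}}{1+\beta_\lambda}.$$
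Letting $\lambda$ tend to the endpoint at which $\chi$ is smaller gives $R(z)\le2\sqrt\beta$. ∎

**Proof of Theorem 1(b).** Choose $\lambda$ with $\max(0,\operatorname{Re}z)<\lambda<1$. Then $\chi(\lambda)<0$, so $W_\lambda$ has $\Phi<0$ for small $\sigma$. The Lemma gives a graph with two classes and negative correlation. With only two classes, a negative correlation equals $-1$. ∎

### S3. Proof of Theorem 2(b)

Regard $\Phi$ as a function of $\omega$ through (2). By the Lemma, it suffices to find a module for which $\Phi$ alternates in sign at $n+1$ frequencies in the given neighborhood. We will approximate an arbitrary piecewise linear function on a short interval.

**Step 1: affine functions.** Scale $W_\lambda$ so that $\sum_i\pi_i\delta_i^2=1$. For small $\sigma$ its function $\Phi$ is smooth near $\omega=1$. As $\sigma\to0$ it converges there, with its derivative, to
$$\chi(\lambda)=\frac{c-\lambda}{(c-\lambda)^2+\eta^2},\qquad c=\frac{1-\omega^2}k,\qquad\eta=\frac{2\zeta\omega}k .$$
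At $\omega=1$ we have $c=0$ and, by hypothesis, $\eta<1$. At this point $\chi(1/2)$ and $\chi(-1/2)$ have opposite signs. The sum $\chi(\lambda)+\chi(-\lambda)$ is odd in $c$, so it vanishes at $\omega=1$, with derivative
$$-\frac4k\,\frac{\eta^2-\lambda^2}{(\eta^2+\lambda^2)^2}.$$
This derivative is negative for $\lambda=0$ and positive for $\eta<\lambda<1$.

We have found four pairs (value, derivative) that positively span $\mathbb R^2$, and this property survives small perturbations. Fix $\sigma$ small. Then fix $\omega_0<1$ inside the given neighborhood, so close to $1$ that the property holds at $\omega_0$ and $0<\operatorname{Re}z(\omega_0)<1/4$.

On $I=[\omega_0,\omega_0+\ell]$, combinations of these modules now give any affine function with bounded coefficients, up to an error $O(\ell^2)$.

**Step 2: corners.** Let $\omega_*\in I$ and $z_*=z(\omega_*)$, with $\ell$ small. For $b\in\{0,\frac12\}$, take two classes of equal mass with
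$$B=\begin{pmatrix}b&1/2\\1/2&0\end{pmatrix},\qquad \gamma=\big(\tfrac12-2\operatorname{Re}z_*,\ 1+2|z_*|^2\big).$$
Solving $(z-B)y=(z-1)\mathbf 1+\gamma$ gives
$$y_1=\frac{(z-z_*)(z-\bar z_*)}{z(z-b)-1/4},\qquad y_2(z_*)=1+2\bar z_*\ne0 .$$
So $|y_1|$ equals $|\omega-\omega_*|$ times a positive factor. This factor and $|y_2|$ are smooth in $(\omega,\omega_*)$ near $(\omega_0,\omega_0)$.

The coefficient $\delta_1=b-2\operatorname{Re}z_*$ is negative for $b=0$ and positive for $b=\frac12$. After a bounded rescaling of the masses we therefore obtain, with either sign,
$$\Phi(\omega)=\pm|\omega-\omega_*|+\text{(an affine function)}+O(\ell^2)\qquad\text{on }I.$$
The affine coefficients and the implied constant are bounded uniformly in $\omega_*$ and $\ell$.

**Step 3: a zigzag.** Let $Z$ be the piecewise linear function on $[0,1]$ that interpolates the values $Z(j/n)=(-1)^j$. The function $\ell Z((\omega-\omega_0)/\ell)$ is an affine function plus a linear combination of $n-1$ corners, and its coefficients stay bounded as $\ell\to0$. By Steps 1 and 2, some module satisfies
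$$\Phi(\omega)=\ell\,Z\big((\omega-\omega_0)/\ell\big)+O(\ell^2)\qquad\text{on }I,$$
with an implied constant independent of $\ell$. For small $\ell$, the sign of $\Phi$ at $\omega_0+j\ell/n$ is $(-1)^j$. ∎

### S4. Proof of Theorem 3

For $0<a\le1$, write $z=a\cosh w(a)$ with $s(a)=\operatorname{Re}w(a)>0$, and write $\Delta=a\cosh t(a)$ with $t(a)>0$. The ratio in (3) is $s(a)/t(a)$. As $a\to0$, it tends to $1$, while $s(a)-t(a)\to\log(|z|/\Delta)<0$. The minimum is therefore attained at some $a_*$, and $0<\theta<1$. We write $w_*$, $t_*$ and $s_*=\theta t_*$ for the values at $a_*$.

**Step 1: a supporting line.** We have $w'=-\coth(w)/a$ and $t'=-\coth(t)/a$. The function $s(a)-\theta t(a)$ is nonnegative on $(0,1]$ and vanishes at $a_*$. Hence
$$\operatorname{Re}\coth w_*\ge\theta\coth t_*,\qquad\text{with equality if }a_*<1. \tag{16}$$

Let $\xi=\sinh w_*/|\sinh w_*|$. This is the outer unit normal to the ellipse $\phi\mapsto\cosh(s_*+\imath\phi)$ at the point $\cosh w_*$. For $s\ge0$ define
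$$F(s)=\max_\phi\operatorname{Re}\big[\bar\xi\cosh(s+\imath\phi)\big]=\sqrt{\cosh^2s-(\operatorname{Im}\xi)^2}.$$
At $s=s_*$ the maximum is attained at $\phi=\operatorname{Im}w_*$. It follows that
$$F(s_*)=|\sinh w_*|\operatorname{Re}\coth w_*,\qquad F'(s_*)=|\sinh w_*| .$$

As a function of $\cosh t$, the quantity $\cosh\theta t$ is strictly concave, since its derivative $\theta\sinh(\theta t)/\sinh t$ strictly decreases. The map $u\mapsto\sqrt{u^2-(\operatorname{Im}\xi)^2}$ is concave and strictly increasing for $u\ge1$. So $F(\theta t)$ is strictly concave in $\cosh t$, and its tangent at $t_*$ gives
$$F(\theta t)\le\mu+\nu\cosh t\qquad(t\ge0), \tag{17}$$
with equality only at $t=t_*$. The coefficients are
$$\nu=\frac{\theta|\sinh w_*|}{\sinh t_*}>0,\qquad \mu=|\sinh w_*|\big(\operatorname{Re}\coth w_*-\theta\coth t_*\big).$$
By (16), $\mu\ge0$ and $a_*\mu=\mu$. Therefore
$$\operatorname{Re}(\bar\xi z)=a_*F(s_*)=\mu+\nu\Delta. \tag{18}$$

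We also need a strict form of (17). There is $\kappa\in(0,\nu]$ such that
$$F\big(\theta(t-1)_+\big)\le\mu+(\nu-\kappa)\cosh t\qquad(t\ge0). \tag{19}$$
Indeed, the function $[\mu+\nu\cosh t-F(\theta(t-1)_+)]/\cosh t$ is continuous and tends to $\nu$ at infinity. It is positive at $t=0$ because $t_*>0$, and positive for $t>0$ because $F$ is strictly increasing.

**Step 2: a truncated energy estimate.** Fix $2<p\le1/\alpha$ and $\tau>0$, and put
$$r_i=|x_i|,\qquad\psi_i=\min(r_i,\tau)^{p-2},\qquad f_i=r_i\sqrt{\psi_i},\qquad S=\{i:r_i\ge e\tau\}.$$
Multiply the equation $zx_i-\sum_ja_{ij}x_j=1$ by $\bar\xi\psi_i\bar x_i$, sum over $i$, and take real parts. By (18),
$$(\mu+\nu\Delta)\|f\|^2-\sum_{i<j}a_{ij}E_{ij}\le\sum_ir_i^{p-1},\qquad E_{ij}=\operatorname{Re}\big[\bar\xi(\psi_i\bar x_ix_j+\psi_j\bar x_jx_i)\big]. \tag{20}$$

Consider a pair with $r_i\ge r_j>0$. Define $s,t\ge0$ by $e^{s}=\sqrt{\psi_i/\psi_j}$ and $e^t=f_i/f_j$. Then $\psi_i\bar x_ix_j+\psi_j\bar x_jx_i=2f_if_j\cosh(s+\imath\phi)$ for some real $\phi$. Consequently $E_{ij}\le2f_if_jF(s)$.

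Let $L=\log[\min(r_i,\tau)/\min(r_j,\tau)]$. Then $s=(p/2-1)L$ and $t=s+\log(r_i/r_j)\ge pL/2$. Since $1-2/p\le\theta$, we get $s\le\theta t$.

Suppose in addition that $i\in S$. If $r_j\ge\tau$ then $s=0$, and otherwise $t\ge pL/2+1$. In both cases $s\le\theta(t-1)_+$.

Now use $2f_if_j\cosh t=f_i^2+f_j^2$, and note that $j\in S$ implies $i\in S$. Inequalities (17) and (19) give
$$E_{ij}\le2\mu f_if_j+(\nu-\kappa1_{i\in S})f_i^2+(\nu-\kappa1_{j\in S})f_j^2 .$$
This also holds when $r_j=0$, since then $E_{ij}=0$. Summing over pairs, and using $\lambda_1=1$ and $d_i\le\Delta$, we obtain
$$\sum_{i<j}a_{ij}E_{ij}\le(\mu+\nu\Delta)\|f\|^2-\kappa\Delta\sum_{i\in S}f_i^2 .$$
On $S$ we have $f_i^2\ge\tau^p$, so (20) yields
$$\#\{i:r_i\ge e\tau\}\le\frac{\tau^{-p}}{\kappa\Delta}\sum_ir_i^{p-1}. \tag{21}$$

**Step 3: proof of (a).** All implied constants below depend only on $z$ and $\Delta$. The spectral theorem gives $\sum_ir_i^2=O(N)$.

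Suppose that $\sum_ir_i^u=O(N)$ for some $u\ge2$ with $u+1<1/\alpha$. Apply (21) with $p=u+1$ and integrate the tail. This gives $\sum_ir_i^{u+1/2}=O(N)$. After finitely many such steps, Hölder's inequality gives $\sum_ir_i^{1/\alpha-1}=O(N)$.

Now (21) with $p=1/\alpha$ is the required tail bound. Evaluating that bound at the level $\max_ir_i$ gives the bound on the maximum.

**Step 4: proof of (b).** Fix an integer $M\ge e^{2t_*}$ with $M(\cosh t_*-1)\ge1$, and put $u_j=\lceil e^{jt_*}\rceil+M$. Take layers $j=1,\dots,n$, with $u_j^2$ nodes in layer $j$. Join every node of layer $j$ to every node of layer $j+1$ with weight $a_*/(2u_ju_{j+1})$.

By the choice of $M$, a node in layer $j$ has degree at most
$$\frac{a_*}2\cdot\frac{u_{j-1}+u_{j+1}}{u_j}\le a_*\cosh t_*=\Delta .$$
A node in the first layer has degree $a_*u_2/(2u_1)<1$. The nonzero eigenvalues are those of a path with edge weights $a_*/2$, so they lie in $(-1,1)$.

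The response in layer $j$ is $v_j/u_j$, where
$$zv_j-\frac{a_*}2(v_{j-1}+v_{j+1})=u_j,\qquad v_0=v_{n+1}=0 .$$
The first row of the inverse of this tridiagonal system has entries
$$\frac2{a_*}\,\frac{\sinh((n+1-j)w_*)}{\sinh((n+1)w_*)}=O(e^{-js_*}).$$
Replacing $u_j$ by $e^{jt_*}$ on the right-hand side therefore changes $v_1$ by $O(1)$. The modified recurrence has the particular solution $e^{jt_*}/(z-\Delta)$. Imposing the boundary conditions gives
$$v_1=\frac1{z-\Delta}\left(e^{t_*}-\frac{e^{(n+1)t_*}\sinh w_*+\sinh(nw_*)}{\sinh((n+1)w_*)}\right)+O(1).$$
Thus the response in the first layer has order $e^{n(t_*-s_*)}=e^{2\alpha nt_*}$, while the number of nodes has order $e^{2nt_*}$.

Given $N$, choose the largest $n$ for which the layers contain at most $N-2$ nodes. Add a separate edge of weight one, which makes $\lambda_1=1$, and leave the remaining nodes isolated. The nodes of the first layer then have response at least $N^\alpha/C$. ∎
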